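# Near-Optimal Dimension-Free Complexity of Lipschitz Strongly Quasiconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the dimension-free oracle complexity of pseudomonotone equilibrium problems whose bifunction $f$ is, on the feasible set, $L$-Lipschitz in each argument and $\gamma$-strongly quasiconvex in the second. A query at $x$ returns the entire section $f(x,\cdot)$, so exact proximal steps are allowed. Put $\kappa=L^2/(\gamma\varepsilon)$. An extragradient projection method reaches gap $\varepsilon$ with $O(\kappa^2\log\kappa)$ queries. On a suitable polytope of dimension polynomial in $\kappa$, every randomized algorithm needs $\Omega(\kappa^2/\log^7\kappa)$ queries, even for monotone bifunctions. For strongly convex sections, $O(\kappa^{3/2}\log\kappa)$ queries suffice. If the diameter $D$ is prescribed instead of the modulus, the same construction forces $\exp(\Omega((LD/\varepsilon)^{2/7}))$ queries in high dimension, against $O((LD/\varepsilon)^4)$ for convex sections. Thus, on general feasible sets, quasiconvex equilibrium problems are superpolynomially harder than convex ones.

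**Keywords:** Equilibrium problems; Strong quasiconvexity; Extragradient methods; Oracle complexity; Lower bounds

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem [2, 5] is

$$\text{find } \overline x\in K:\quad f(\overline x,y)\ge 0,\ \ \forall\, y\in K. \tag{EP}$$

Ky Fan's existence theorem requires the *sections* $f(x,\cdot)$ to be quasiconvex, whereas most algorithms require them to be convex.

Several recent methods remove this discrepancy. Iusem and Lara [9] analyzed a proximal point method for strongly quasiconvex sections under a Lipschitz-type condition with a small constant. Yen and Muu [19] gave a line-search extragradient method for quasiconvex sections. Lara, Marcavillaca and Yen [13] combined a proximal step, a line search and a strong subgradient step. They proved convergence for pseudomonotone problems with strongly quasiconvex sections, with no Lipschitz-type condition. See [7] for a survey and [4] for quantitative results in Hadamard spaces.

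The error estimate in [13] comes from the subgradient step alone, although each iteration also solves a nonconvex proximal problem globally. It is natural to expect that a better method could extract much more from such a step. It is also natural to expect quasiconvex sections to cost no more than convex ones, since normalized subgradient methods minimize Lipschitz quasiconvex functions on $\mathbb R^n$ at the convex rate [12].

In this paper we show that both expectations fail on general feasible sets. Suppose that $f$ is pseudomonotone and $L$-Lipschitz in each argument on $K\times K$. We count the sections that an algorithm must inspect to find $x$ with $f(x,y)\ge-\varepsilon$ for all $y\in K$. With $\kappa=L^2/(\gamma\varepsilon)$, we prove the following bounds for the worst case over all dimensions and feasible sets.

| Prescribed parameter | Convex sections | Quasiconvex sections |
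|---|---|---|
| Modulus $\gamma$ of strong (quasi)convexity | $O(\kappa^{3/2}\log\kappa)$ | $O(\kappa^2\log\kappa)$ and $\Omega(\kappa^2/\log^7\kappa)$ |
| Diameter $D$ of $K$ | $O((LD/\varepsilon)^4)$ | at least $\exp(\Omega((LD/\varepsilon)^{2/7}))$ |

The lower bounds are the main contribution. They hold for randomized algorithms with exact answers, and the hard bifunctions are monotone. The feasible sets are polytopes built for the purpose and known to the algorithm. We make no such claim for balls or boxes.

Our upper bounds use the separation and projection principle of [10, 11]. The use of an extragradient step to obtain a cut of guaranteed depth also appears in [1], for variational inequalities. Hiding a chain that is revealed one link per query is a classical technique [15], adapted to proximal oracles in [18] and to bilinear saddle problems in [16]. Lower bounds for matrix games with best-response or matrix-vector oracles appear in [8, 17]. The telescoping payoffs in [17] are related to the convex part of our construction.

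By the first column of the table, no construction with convex sections can give our lower bounds. The additional ingredient is a deep, narrow well in each section. The well depends on $x$ in a Lipschitz way, preserves strong quasiconvexity, and discloses only one link of the chain.

## 2 Preliminaries and Basic Definitions

The Euclidean norm is denoted by $\|\cdot\|$, and the projection onto a closed convex set $S$ by $P_S$. We write $t_+=\max\{t,0\}$ and $[t]=\min\{1,t_+\}$.

A function $h:K\to\mathbb R$ is *strongly quasiconvex with modulus* $\gamma$ if

$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2 \tag{2.1}$$

for all $x,y\in K$ and $\lambda\in[0,1]$. The case $\gamma=0$ is quasiconvexity. A quasiconvex function is *semistrictly quasiconvex* if its values on $]x,y[$ are less than $\max\{h(x),h(y)\}$ whenever $h(x)\ne h(y)$. Convex functions have this property, as do functions satisfying (2.1) with $\gamma>0$.

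The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. We put

$$\operatorname{gap}(x):=-\min_{y\in K}f(x,y),$$

and call $x$ an *$\varepsilon$-solution* if $\operatorname{gap}(x)\le\varepsilon$.

An *algorithm* knows $K$ and the numerical parameters of the problem. It adaptively chooses query points $x\in K$ and receives the functions $f(x,\cdot):K\to\mathbb R$. It may perform any computation on them, and it finally returns a point of $K$. A randomized algorithm also uses a random seed independent of $f$.

**Lemma 2.1.** ([5]) *If $f$ is continuous, vanishes on the diagonal and has quasiconvex sections, then* (EP) *has a solution.*

**Lemma 2.2.** *Let $h$ satisfy* (2.1) *with $\gamma>0$.*

*(a) If $h$ is $L$-Lipschitz, then $\operatorname{diam}K\le4L/\gamma$.*

*(b) If $m>0$ and $\Phi(t')-\Phi(t)\ge m(t'-t)$ for all $t'\ge t$, then $\Phi\circ h$ is strongly quasiconvex with modulus $m\gamma$.*

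*Proof.* Taking $\lambda=1/2$ in (2.1) gives $\gamma\|x-y\|^2/8\le L\|x-y\|/2$, which proves (a). For (b), apply $\Phi$ to both sides of (2.1). □

Projections onto sublevel sets contract distances in the following sense.

**Lemma 2.3.** *Let $h:K\to\mathbb R$ be $L$-Lipschitz and satisfy* (2.1) *with $\gamma\ge0$. Let $S=\{h\le0\}$, $v\in S$ and $x\in K\setminus S$. Put $p=P_S(x)$ and $d=\|x-p\|$. Then*

$$\|x-v\|^2\ge d^2+\Big(1+\frac{\gamma d}{L}\Big)\|p-v\|^2 .$$

*Proof.* For $u\in S$, the segment $[u,x]$ contains a zero $u'$ of $h$. Hence

$$\|x-u\|=\|x-u'\|+\|u'-u\|\ge d-h(u)/L.$$

For $u=p+\lambda(v-p)$, relation (2.1) therefore gives

$$\|x-p-\lambda(v-p)\|\ge d+\lambda(1-\lambda)\frac{\gamma}{2L}\|v-p\|^2 .$$

Comparing right derivatives at $\lambda=0$, we obtain $2\langle p-x,v-p\rangle\ge(\gamma d/L)\|v-p\|^2$. Expanding $\|x-v\|^2$ finishes the proof. □

We also need Lindley's recursion from queueing theory [14]. Given an integer $T\ge1$ and $\tau>0$, define $V(m)=(V_0(m),\dots,V_{T-1}(m))$ for $m=(m_0,\dots,m_{T-1})\in\mathbb R^T$ by

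$$V_T(m)=0,\qquad V_i(m)=\big(V_{i+1}(m)+m_i-\tau\big)_+ . \tag{2.2}$$

The recursion immediately gives

$$V_i(m)=\max_{i\le l<T}\Big(\sum_{j=i}^l(m_j-\tau)\Big)_+,\qquad |V_i(m)-V_{i+1}(m)|\le|m_i-\tau|. \tag{2.3}$$

**Lemma 2.4.** *For all $m,m'\in\mathbb R^T$, we have $\langle V(m)-V(m'),m-m'\rangle\ge0$.*

*Proof.* Put $\Delta_i=V_i(m)-V_i(m')$. The inequality $(t_+-t'_+)(t-t')\ge(t_+-t'_+)^2$ and (2.2) yield

$$\Delta_i(m_i-m_i')\ge\Delta_i^2-\Delta_i\Delta_{i+1}\ge\tfrac12(\Delta_i^2-\Delta_{i+1}^2).$$

Sum over $i$ and use $\Delta_T=0$. □

## 3 Complexity of Strongly Quasiconvex Equilibrium Problems

We consider the following assumptions.

$(A0)$ $f(x,x)=0$ for all $x\in K$.

$(A1)$ $f$ is $L$-Lipschitz in each argument on $K\times K$.

$(A2)$ $f$ is pseudomonotone.

$(A3)$ All sections are strongly quasiconvex on $K$ with modulus $\gamma>0$.

For comparison with the convex case, we will also use:

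$(A4)$ Every section has an $L$-Lipschitz quasiconvex extension to $\mathbb R^n$.

**Remark 3.1.** (i) Assumptions $(A0)$–$(A3)$ are those of [13], with continuity made quantitative. Indeed, $f(P_Kx,P_Ky)$ is a continuous extension of $f$ to $\mathbb R^n\times\mathbb R^n$.

(ii) Under $(A1)$, every solution $x^*$ satisfies

$$\operatorname{gap}(x)\le L\|x-x^*\|,\quad\forall\,x\in K. \tag{3.1}$$

(iii) Convex $L$-Lipschitz sections $h$ satisfy $(A4)$, with extension $y\mapsto\min_{u\in K}\{h(u)+L\|y-u\|\}$. Lipschitz quasiconvex functions need not have Lipschitz quasiconvex extensions [3].

### 3.1 An Extragradient Projection Method

**Algorithm 1** (Extragradient method with sublevel projections)

**Step 0.** Choose $x^1\in K$ and $\varepsilon>0$, and set $k=1$.

**Step 1.** Query $x^k$. If $\operatorname{gap}(x^k)\le\varepsilon$, return $x^k$. Otherwise, let $y^k$ be the projection of $x^k$ onto $\{y\in K:f(x^k,y)\le-\varepsilon\}$.

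**Step 2.** Put $\ell_k=\|y^k-x^k\|$, $t_k=\varepsilon/(2L\ell_k)$ and $z^k=(1-t_k)x^k+t_ky^k$.

**Step 3.** Query $z^k$. Let $x^{k+1}$ be the projection of $x^k$ onto $S_k=\{y\in K:f(z^k,y)\le0\}$. Increase $k$ by one and go to Step 1.

Under $(A0)$ and $(A1)$ we have $\ell_k\ge\varepsilon/L$. Consequently,

$$0<t_k\le\tfrac12,\qquad f(z^k,y^k)\le-\varepsilon/2. \tag{3.2}$$

The next result bounds the step $d_k=\|x^{k+1}-x^k\|$ from below.

**Proposition 3.1.** *Assume $(A0)$ and $(A1)$, and let the sections be semistrictly quasiconvex.*

*(a) Under $(A3)$, we have $d_k\ge\gamma\varepsilon^2/(8L^3)$ and $\ell_k\le\sqrt{8\varepsilon/\gamma}$.*

*(b) Under $(A4)$, we have $d_k\ge\varepsilon^2/(4L^2\ell_k)$.*

*Proof.* (a) Apply (2.1) to $f(z^k,\cdot)$ on $[x^k,y^k]$. Since $f(z^k,z^k)=0>f(z^k,y^k)$,

$$Ld_k\ge f(z^k,x^k)\ge t_k(1-t_k)\frac\gamma2\ell_k^2\ge\frac{\gamma\varepsilon^2}{8L^2}.$$

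At the midpoint of $[x^k,y^k]$, the value of $f(x^k,\cdot)$ is at most $-\gamma\ell_k^2/8$. It exceeds $-\varepsilon$ by the definition of $y^k$. This bounds $\ell_k$.

(b) Let $h$ be the extension of $f(z^k,\cdot)$, and take $p\in K$ with $h(p)<0$. Put

$$y'=y^k+\frac{1-t_k}{t_k}(x^k-p).$$

Then $z^k=(1-t_k)p+t_ky'$, so quasiconvexity forces $h(y')\ge0$. By (3.2), $\|y'-y^k\|\ge\varepsilon/(2L)$, whence $\|x^k-p\|\ge t_k\varepsilon/(2L)$. Such points $p$ are dense in $S_k$, by (3.2) and semistrict quasiconvexity. □

**Theorem 3.1.** *Assume $(A0)$–$(A2)$, and let the sections be semistrictly quasiconvex. Algorithm 1 returns an $\varepsilon$-solution after at most*

*(a) $3+64\kappa^2\ln(4\kappa)$ queries, if $(A3)$ holds and $\kappa:=L^2/(\gamma\varepsilon)\ge1$;*

*(b) $3+96\kappa^{3/2}\ln(4\kappa)$ queries, if $(A3)$ and $(A4)$ hold and $\kappa\ge1$;*

*(c) $1+32(LD/\varepsilon)^4$ queries, if $(A4)$ holds and $\operatorname{diam}K\le D$.*

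*Proof.* Lemma 2.1 provides a solution $x^*$, and $(A2)$ gives $x^*\in S_k$ for all $k$. In cases (a) and (b), Lemma 2.3 and Proposition 3.1 yield

$$(1+\theta)\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2,$$

with $\theta=1/(8\kappa^2)$ and $\theta=1/(12\kappa^{3/2})$, respectively. If $x^{k+1}$ is not an $\varepsilon$-solution, then (3.1) and Lemma 2.2(a) imply $(1+\theta)^k<16\kappa^2$. Thus there are at most $1+4\ln(4\kappa)/\theta$ complete iterations.

In case (c), Lemma 2.3 with $\gamma=0$ gives $\sum_kd_k^2\le D^2$, while $d_k\ge\varepsilon^2/(4L^2D)$. Hence there are at most $16(LD/\varepsilon)^4$ complete iterations.

Each complete iteration uses two queries, and the final test uses one. □

### 3.2 A Family of Hard Problems

We hide a path in a tree of depth $T-1$. A feasible point is a mixture of nodes, each of which lies on the path or branches off it. We first build a monotone bifunction, affine in its second argument, that rewards long agreement with the path. After normalization of its Lipschitz constant, its values are only of order $T^{-1/2}$. We then deepen each section near suitable nodes of the path, so that the gap becomes of order $(\log T)^{-7/2}$.

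Fix an integer $J\ge50$ and put

$$T=2^J,\quad N=12000\,T^2,\quad\delta=\frac1{300},\quad\tau=\frac\delta T,\quad\beta=\frac\delta J,\quad\rho=\frac{\delta}{50J},\quad\varepsilon_J=10^{-9}J^{-7/2}.$$

Note that $\tau\le\beta/2$.

**The feasible set.** For $1\le j<T$, let $q(j)$ be the largest power of two dividing $j$, and let $I_j=\{j,\dots,j+q(j)-1\}$. These dyadic intervals, familiar from binary indexed trees [6], have two properties.

$(I1)$ Every integer belongs to at most $J$ of them.

$(I2)$ For $1\le k<T$, the set $\{k,\dots,T-1\}$ is a union of at most $J$ intervals $I_j$ with $j\ge k$.

For $(I1)$, there are $J$ possible lengths, and distinct intervals of equal length are disjoint. For $(I2)$, iterate $j\mapsto j+q(j)$ from $k$ until reaching $T$. At each step, $q(j)$ at least doubles.

Let $W$ be the set of words over $\{1,\dots,N\}$ of length less than $T$, including the empty word. We write $|w|$ for the length of $w$ and $w_i$ for its prefix of length $i$. A word *extends* each of its prefixes, including itself.

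Put $\eta=\tau/(6T)$ and $n_0=\lceil4\eta^{-2}T\ln N\rceil$. There are unit vectors $u_w\in\mathbb R^{n_0}$, $w\in W$, such that

$$|\langle u_w,u_{w'}\rangle|\le\eta\quad\text{for } w\ne w'.$$

Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-n_0\eta^2/2}\le2N^{-2T}$, and there are fewer than $N^{2T}/2$ pairs. The Gram matrix of at most $T$ of these vectors has norm at most $1+T\eta\le3/2$.

Define

$$\psi(w)=\Big(u_w,\ \ \frac1{\sqrt T}\sum_{i=0}^{|w|}u_{w_i},\ \ \frac1{\sqrt J}\sum_{j:\,|w|\in I_j}u_{w_j}\Big),\qquad K=\operatorname{conv}\psi(W).$$

By $(I1)$ and the Gram bound, $\|\psi(w)\|\le2$. Thus $K$ lies in the ball of radius $2$ about the origin of $\mathbb R^n$, where $n=3n_0=O(T^5J)$. A *representation* of $x\in K$ is a probability measure $\mu$ on $W$ with $x=\sum_w\mu(w)\psi(w)$.

**The hidden path.** Fix a word $\pi$ of length $T-1$. For $x=(x^{(1)},x^{(2)},x^{(3)})$, $0\le i<T$ and $1\le j<T$, define the linear functionals

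$$a_i(x)=\langle u_{\pi_i},x^{(1)}\rangle,\qquad s_i(x)=\sqrt T\langle u_{\pi_i},x^{(2)}\rangle,\qquad r_j(x)=\sqrt J\langle u_{\pi_j},x^{(3)}\rangle,$$

and put $s_T=0$ and $b_i=s_i-s_{i+1}-a_i$. Given any representation $\mu$ of $x$, let

- $\hat a_i(x)$ be the mass of the word $\pi_i$;
- $\hat b_i(x)$ be the mass of the words other than $\pi_i$ whose longest common prefix with $\pi$ is $\pi_i$;
- $\hat r_j(x)$ be the mass of the words that extend $\pi_j$ and have length in $I_j$.

These nonnegative numbers satisfy

$$\sum_i(\hat a_i+\hat b_i)=1,\qquad\sum_j\hat r_j\le J,\qquad\sum_{i\in I_j}\hat a_i\le\hat r_j. \tag{3.3}$$

Near-orthogonality gives $|a_i-\hat a_i|\le\eta$ and $|r_j-\hat r_j|\le J\eta$. It also shows that $s_i$ is within $T\eta$ of the mass of the words extending $\pi_i$. Since $3T\eta=\tau/2$, every representation satisfies

$$|a_i-\hat a_i|\le\tau/2,\qquad|b_i-\hat b_i|\le\tau/2,\qquad|r_j-\hat r_j|\le\tau/2. \tag{3.4}$$

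With $V$ as in (2.2), put

$$\Lambda_x(y)=\sum_{m\in\{a,b\}}\langle V(m(x)),m(y)\rangle,\qquad B(x,y)=\Lambda_x(y-x).$$

**Proposition 3.2.** *The bifunction $B$ is monotone and $17\sqrt T$-Lipschitz in each argument on $K\times K$. Moreover, for $x,y\in K$ and $m\in\{a,b\}$,*

$$\sum_{j\ge i}\hat m_j(x)-2\delta\le V_i(m(x))\le\sum_{j\ge i}\hat m_j(x)\le1, \tag{3.5}$$

$$\Big|\Lambda_x(y)-\sum_{m\in\{a,b\}}\langle V(m(x)),\hat m(y)\rangle\Big|\le\delta, \tag{3.6}$$

$$|B(x,y)|\le1+2\delta,\qquad\Lambda_x(x)\ge\tfrac14-3\delta. \tag{3.7}$$

*Proof.* Monotonicity follows from Lemma 2.4. By (3.4), we have $\hat m_j-2\tau\le m_j-\tau\le\hat m_j$, so (2.3) gives (3.5). The error in (3.6) consists of $2T$ terms, each at most $\tau/2$ in absolute value. In particular, $-\delta\le\Lambda_x(y)\le1+\delta$, which bounds $B$.

Let $A=\sum_i\hat a_i(x)$. Since $\sum_i\hat m_i\sum_{j\ge i}\hat m_j\ge\frac12(\sum_i\hat m_i)^2$, relations (3.5) and (3.6) give

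$$\Lambda_x(x)\ge\tfrac12A^2+\tfrac12(1-A)^2-3\delta\ge\tfrac14-3\delta.$$

For the Lipschitz bounds, note that $\sum_{j=i}^la_j$ has norm at most $2\sqrt T$, by the Gram bound. Hence $\sum_{j=i}^lb_j=s_i-s_{l+1}-\sum_{j=i}^la_j$ has norm at most $4\sqrt T$. Summation by parts gives

$$\Lambda_x=\sum_{m\in\{a,b\}}\sum_{l=0}^{T-1}\big(V_l(m(x))-V_{l+1}(m(x))\big)\sum_{j\le l}m_j.$$

By (2.3), the absolute values of the coefficients sum to at most $1+4\delta\le2$. Therefore $\|\Lambda_x\|\le8\sqrt T$, which settles the second argument.

The first formula in (2.3) shows that $x\mapsto V_i(m(x))$ is $4\sqrt T$-Lipschitz. Also, $\|a(y)\|_1+\|b(y)\|_1\le1+\delta$ on $K$. Thus

$$\begin{aligned}|B(x,y)-B(x',y)|&\le|(\Lambda_x-\Lambda_{x'})(y-x)|+|\Lambda_{x'}(x'-x)|\\&\le\big(8(1+\delta)+8\big)\sqrt T\,\|x-x'\|.\qquad\square\end{aligned}$$

**The center of the well.** Recall that $[t]=\min\{1,t_+\}$. Put

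$$\sigma_0(x)=1,\qquad\sigma_j(x)=\Big[\frac{r_j(x)}\beta-1\Big]\quad(1\le j<T),\qquad\chi(x)=\Big[2-\frac{2r_{T-1}(x)}\beta\Big].$$

For $0\le\theta<1$, let $\nu(x,\theta)=\max\{j:\sigma_j(x)>\theta\}$, and define

$$c(x)=\int_0^1\psi\big(\pi_{\min\{\nu(x,\theta)+1,\;T-1\}}\big)\,d\theta\ \in K. \tag{3.8}$$

Thus $c(x)$ lies one step beyond the last index $j$ at which $r_j(x)$ is appreciable, averaged over the threshold. The following is the key result of the construction.

**Proposition 3.3.** *(a) The map $c$ is $6\cdot10^4J^{5/2}$-Lipschitz on $K$, and $\chi$ is $600J^{3/2}$-Lipschitz.*

*(b) If $x,y\in K$, $\chi(x)>0$ and $\|y-c(x)\|\le\rho$, then $B(x,y)\le-\frac14+9\delta$.*

*Proof.* If $j\ge1$ and $\sigma_j(x)>0$, then $\hat r_j(x)>\beta/2$ by (3.4). It follows from (3.3) that

$$\#\{j\ge1:\sigma_j(x)>0\}\le2J/\beta=600J^2. \tag{3.9}$$

(a) The Gram bound gives $\|r(x)-r(x')\|\le\sqrt{3J/2}\,\|x-x'\|$. By (3.9) and the Cauchy–Schwarz inequality,

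$$\sum_j|\sigma_j(x)-\sigma_j(x')|\le\frac{\sqrt{1200J^2}\sqrt{3J/2}}{\beta}\|x-x'\|\le15000J^{5/2}\|x-x'\|.$$

The indices $\nu(x,\theta)$ and $\nu(x',\theta)$ can differ only if $\theta$ lies between $\sigma_j(x)$ and $\sigma_j(x')$ for some $j$. Since $\operatorname{diam}K\le4$, the bound for $c$ follows. The function $\chi$ is Lipschitz with constant $2\sqrt J/\beta=600J^{3/2}$.

(b) Since $\chi(x)>0$, we have $\sigma_{T-1}(x)=0$. Hence

$$E:=\{\nu(x,\theta)+1:0\le\theta<1\}\subseteq\{1,\dots,T-1\},\qquad\#E\le601J^2.$$

Take $k\in E$. Every $j\ge k$ satisfies $\sigma_j(x)<1$, so $r_j(x)<2\beta$ and $\hat r_j(x)\le3\beta$. By (3.5), $(I2)$ and (3.3),

$$V_k(a(x))\le\sum_{i\ge k}\hat a_i(x)\le3J\beta=3\delta,\quad\forall\,k\in E. \tag{3.10}$$

The representation (3.8) of $c(x)$ is supported on $\{\pi_k:k\in E\}$. The functional $\sum_{k\in E}a_k$ has norm at most $\sqrt{3\#E/2}\le50J$. Using (3.4) at both $c(x)$ and $y$, we obtain

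$$\sum_{k\in E}\hat a_k(y)\ge1-T\tau-50J\rho=1-2\delta.$$

In (3.6), this part of the mass has coefficients at most $3\delta$, by (3.10). The remaining mass has coefficients at most $1$. Therefore $\Lambda_x(y)\le3\delta+2\delta+\delta=6\delta$, and (3.7) completes the proof. □

**The bifunction.** Put $\varphi(t)=\min\{t,t/10\}$ and

$$G(x,y)=B(x,y)+\frac{\|y\|^2-\|x\|^2}{200},\qquad H(x,y)=-\frac15+\frac{\|y-c(x)\|^2}{200},\qquad g=\max\{G,H\}.$$

The hard bifunction associated with $\pi$ is

$$f_\pi(x,y)=\frac{\varphi(g(x,y))}{\sqrt T}-\varepsilon_J\,\chi(x)\Big(1-\frac{\|y-c(x)\|^2}{\rho^2}\Big)_+ . \tag{3.11}$$

**Proposition 3.4.** *The bifunction $f_\pi$ is monotone and satisfies $(A0)$–$(A3)$ with $L=20$ and $\gamma=\gamma_J:=1/(1000\sqrt T)$. If $\chi(x)=1$, then $\operatorname{gap}(x)>\varepsilon_J$.*

*Proof.* On $K\times K$ we have

$$|G-B|\le0.02,\qquad|G|\le1.2,\qquad-0.2\le H\le-0.12.$$

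In particular, $g(x,x)=0$.

*Monotonicity.* If $G\ge0$, then $\varphi(g)=G/10$. If $G<0$, then $\varphi(g)=\max\{G,H\}\le G/10$. Hence $f_\pi\le G/(10\sqrt T)$ everywhere. Since $G$ is monotone, so is $f_\pi$, and $(A2)$ follows.

*Assumptions $(A0)$ and $(A3)$.* Put $t_0=-1/5+\rho^2/200<0$ and

$$\Phi_x(t)=\frac{\varphi(t)}{\sqrt T}-\frac{200\,\varepsilon_J\chi(x)}{\rho^2}(t_0-t)_+ .$$

We claim that

$$f_\pi(x,y)=\Phi_x(g(x,y)),\quad\forall\,x,y\in K. \tag{3.12}$$

This is clear if $\chi(x)=0$, so let $\chi(x)>0$. If $\|y-c(x)\|\le\rho$, then Proposition 3.3(b) gives

$$G(x,y)\le-0.25+0.03+0.02=-0.2\le H(x,y).$$

Thus $g=H$ at $(x,y)$, and (3.12) follows by substitution. If $\|y-c(x)\|>\rho$, then $g\ge H>t_0$, and the subtracted terms on both sides vanish. This proves the claim.

As $\Phi_x(0)=0$, assumption $(A0)$ holds. The function $g(x,\cdot)$ is strongly convex with modulus $1/100$, and all slopes of $\Phi_x$ are at least $1/(10\sqrt T)$. Lemma 2.2(b) gives $(A3)$.

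*Assumption $(A1)$.* In each argument, $G$ is $18\sqrt T$-Lipschitz and $H$ is $2400J^{5/2}$-Lipschitz. For $J\ge50$ we have $2400J^{5/2}\le18\sqrt T$. Hence the first term of (3.11) is $18$-Lipschitz. The function $z\mapsto(1-\|z\|^2/\rho^2)_+$ takes values in $[0,1]$ and has Lipschitz constant $2/\rho=3\cdot10^4J$. By Proposition 3.3(a), the second term of (3.11) has, in each argument, Lipschitz constant at most

$$\varepsilon_J\big(600J^{3/2}+18\cdot10^8J^{7/2}\big)\le2.$$

*The gap.* If $\chi(x)=1$, then $f_\pi(x,c(x))=-1/(5\sqrt T)-\varepsilon_J$. □

### 3.3 The Lower Bound

Call $x\in K$ *light at* a word $w$ if some representation of $x$ gives mass at most $\tau/2$ to the words extending $w$. This notion does not involve $\pi$.

**Proposition 3.5.** *Let $1\le k<T$, and let $x$ be light at $\pi_k$. Then $\chi(x)=1$. Moreover, $f_\pi(x,\cdot)=f_{\pi'}(x,\cdot)$ for every word $\pi'$ of length $T-1$ with $\pi'_k=\pi_k$.*

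*Proof.* By (3.4), the numbers $a_i(x)$, $b_i(x)$ and $r_i(x)$ are at most $\tau\le\beta/2$ for all $i\ge k$. Hence $\chi(x)=1$ and

$$V_i(a(x))=V_i(b(x))=\sigma_i(x)=0,\quad\forall\,i\ge k.$$

The same holds with $\pi'$ in place of $\pi$.

The functionals $a_i$, $b_i$ and $r_i$ with $i<k$ depend only on $\pi_k$. By (2.2), the two words therefore give the same $\Lambda_x$. They also give the same indices $\nu(x,\theta)\le k-1$, and hence the same $c(x)$. These data determine the section (3.11). □

**Proposition 3.6.** *For every randomized algorithm making at most $T-2$ queries, there is a word $\pi$ such that the output on $f_\pi$ has gap greater than $\varepsilon_J$ with probability at least $9/10$.*

*Proof.* First consider a deterministic algorithm, and choose $\pi$ uniformly at random. We may suppose that the queries are $x^1,\dots,x^{T-2}$, and we denote the output by $x^{T-1}$. Let $\mathcal E_k$ be the event that $x^i$ is light at $\pi_i$ for all $1\le i\le k$. The event $\mathcal E_0$ is the whole space.

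Suppose that $\pi\in\mathcal E_{k-1}$ and $\pi'_{k-1}=\pi_{k-1}$. By Proposition 3.5 and induction on the queries, the runs on $f_\pi$ and $f_{\pi'}$ have the same first $k-1$ queries and answers. Hence $\pi'\in\mathcal E_{k-1}$, and both runs produce the same $x^k$.

Now condition on a value of $\pi_{k-1}$ for which $\mathcal E_{k-1}$ holds. Then $x^k$ is fixed, while $\pi_k$ is uniform among the $N$ one-letter extensions of $\pi_{k-1}$. Fix a representation of $x^k$. The sets of words extending these $N$ candidates are disjoint, so at most $2/\tau=600T$ of them have mass greater than $\tau/2$. Thus

$$\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le\frac{600T}{N}=\frac1{20T}.$$

It follows that $\mathbb P(\mathcal E_{T-1})\ge19/20$. On this event, Propositions 3.4 and 3.5 give $\operatorname{gap}(x^{T-1})>\varepsilon_J$.

For a randomized algorithm, apply this bound for each seed and average. Some fixed $\pi$ then has the required failure probability. □

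We can now prove the main result.

**Theorem 3.2.** *There are absolute constants $c_0,C>0$ with the following property. Let $L,\gamma,\varepsilon>0$ satisfy $\kappa=L^2/(\gamma\varepsilon)\ge C$. Then there are a polytope $K\subseteq\mathbb R^n$, with $n\le C\kappa^{10}$, and a finite family of monotone bifunctions on $K\times K$ satisfying $(A0)$–$(A3)$, such that every randomized algorithm making at most*

$$c_0\,\frac{\kappa^2}{(\ln\kappa)^7}$$

*queries fails, on some member of the family, to return an $\varepsilon$-solution with probability at least $9/10$.*

*Proof.* Put

$$\kappa_J=\frac{20^2}{\gamma_J\varepsilon_J}=4\cdot10^{14}\,2^{J/2}J^{7/2}.$$

Take $C\ge\kappa_{50}$, and let $J$ be the largest integer with $\kappa_J\le\kappa$. Replace the set $K$ of Section 3.2 by $sK$, and $f_\pi(x,y)$ by $Af_\pi(x/s,y/s)$, where

$$s=\frac{L\gamma_J}{20\gamma},\qquad A=\frac{sL}{20}.$$

The new Lipschitz constant is $20A/s=L$, and the new modulus is $A\gamma_J/s^2=\gamma$. Gaps are multiplied by $A$, and $A\varepsilon_J=L^2/(\gamma\kappa_J)\ge\varepsilon$. By Proposition 3.6, $T-2$ queries do not suffice.

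Since $\kappa<\kappa_{J+1}\le2\kappa_J$ and $J\le2\log_2\kappa$, we have $T-2\ge c_0\kappa^2/(\ln\kappa)^7$. Finally, $n=O(T^5J)=O(\kappa^{10})$. □

Theorems 3.1(a) and 3.2 show that the dimension-free complexity of the class $(A0)$–$(A3)$ is $\kappa^2$ up to logarithmic factors. The same is true of its monotone subclass.

**Remark 3.2.** The lower bound remains valid if one query returns the sections at *all* points of a chosen segment. The points that are light at a given word form a convex set, so it is enough that both endpoints be light. This doubles the exceptional probability in the proof of Proposition 3.6, from $1/20$ to $1/10$.

## 4 Applications

### 4.1 Convex versus Quasiconvex Sections

By Remark 3.1(iii) and Theorem 3.1(b), pseudomonotone Lipschitz problems with $\gamma$-strongly convex sections need only $O(\kappa^{3/2}\log\kappa)$ queries, on every feasible set. Theorem 3.2 therefore separates strong convexity from strong quasiconvexity by a power of $\kappa$. Without a prescribed modulus, the separation is much larger.

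**Theorem 4.1.** *There are absolute constants $c_1,C_1>0$ such that the following holds whenever $LD/\varepsilon\ge C_1$. Consider monotone bifunctions satisfying $(A0)$ and $(A1)$ on compact convex sets of diameter at most $D$, in arbitrary finite dimension.*

*(a) If the sections are convex, then $1+32(LD/\varepsilon)^4$ queries suffice to find an $\varepsilon$-solution.*

*(b) If the sections are only required to be semistrictly quasiconvex, then every randomized algorithm that succeeds on each instance with probability greater than $1/10$ needs, in the worst case, at least*

$$\exp\big(c_1(LD/\varepsilon)^{2/7}\big)$$

*queries. This remains true if $(A3)$ is required to hold with some unprescribed positive modulus.*

*Proof.* Part (a) follows from Theorem 3.1(c) and Remark 3.1(iii). For (b), take

$$J=\Big\lfloor\Big(\frac{LD}{8\cdot10^{10}\,\varepsilon}\Big)^{2/7}\Big\rfloor,$$

which is at least $50$ if $C_1$ is large. Rescale as in the proof of Theorem 3.2, now with $s=D/4$ and $A=LD/80$. The diameter is at most $D$, the Lipschitz constant is $L$, and $A\varepsilon_J\ge\varepsilon$. By Proposition 3.6, $2^J-2$ queries do not suffice. □

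### 4.2 Rates of Proximal and Extragradient Methods

**Corollary 4.1.** *There is an absolute constant $c_2>0$ with the following property. For all $L,\gamma>0$, all $k\ge2$ and every randomized algorithm making at most $k$ queries, there is a monotone problem satisfying $(A0)$–$(A3)$, of dimension polynomial in $k$, on which the output $\hat x$ and any solution $x^*$ satisfy*

$$\|\hat x-x^*\|\ge\frac{c_2\,L}{\gamma\sqrt k\,(\ln k)^{7/2}}$$

*with probability at least $9/10$. The segment queries of Remark 3.2 may be allowed.*

*Proof.* Take $J=\max\{50,\lceil\log_2(k+2)\rceil\}$ and rescale as in the proof of Theorem 3.2. With probability at least $9/10$, the gap of $\hat x$ exceeds $L^2/(\gamma\kappa_J)$. Now use (3.1) and $\kappa_J=O(\sqrt k(\ln k)^{7/2})$. □

**Remark 4.1.** An iteration of [13, Algorithm 1] uses the section at $x^k$ for its proximal step, and sections along $[x^k,y^k]$ for its line search and strong subgradient. When its selections are made from these sections, it therefore uses two segment queries per iteration, and Corollary 4.1 applies.

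With a constant proximal parameter $\bar\beta$ and subgradients bounded by $M$, [13, Proposition 3.4] gives

$$\|x^{k+1}-x^*\|^2\le(1-\gamma\bar\beta\alpha_k)\|x^k-x^*\|^2+M^2\alpha_k^2 .$$

If $M=O(\bar\beta L)$, the choice $\alpha_k=2/(\gamma\bar\beta(k+2))$ yields $\|x^k-x^*\|=O(L/(\gamma\sqrt k))$ by induction. Corollary 4.1 shows that no method can improve this rate on the whole class by more than a logarithmic factor. In particular, the class admits no linear rate whose constants depend only on $L$ and $\gamma$.

## 5 Conclusions

For Lipschitz pseudomonotone equilibrium problems with strongly quasiconvex sections, the dimension-free complexity is $(L^2/(\gamma\varepsilon))^2$ up to logarithmic factors. Exact proximal steps, line searches, randomization and monotonicity do not lower the exponent. Without a prescribed modulus, there is no dimension-free bound polynomial in $LD/\varepsilon$, although there is one for convex sections.

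The obstruction comes from the geometry of the feasible set. When the sections have quasiconvex extensions with the same Lipschitz constant, Algorithm 1 attains the same upper bounds as in the convex case. We have not determined the exact logarithmic factor in Theorem 3.2, nor whether the class in Theorem 4.1(b) admits any finite dimension-free bound.
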